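# Optimal quantum neuron: the cost of repeat-until-success activation of a black-box rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum neuron of Cao, Guerreschi and Aspuru-Guzik nests $k$ repeat-until-success circuits to turn a rotation angle $\varphi$ into $\arctan(\tan^d\varphi)$, where $d=2^k$. At the threshold it calls the input rotation $d^2$ times on average, whereas the Heisenberg limit suggests $d$. Here we determine the optimal cost when the input rotation is a black box and the circuit must work for all angles. With error $\epsilon\le 1/e$, the optimal expected number of calls at the worst angle is

$$\frac{2}{\pi}\,d\,\ln\min\{d,\ln(1/\epsilon)\}+O(d).$$

The lower bound allows arbitrary ancillas, measurements and feedback. The upper bound uses one ancilla qubit and arbitrary two-qubit gates. The exact neuron therefore cannot reach the Heisenberg limit, while the price of precision is only doubly logarithmic. In the same model we characterize the cost of every exactly realizable activation function. Up to an absolute constant factor, it is the maximum of a sum of Poisson kernels, one for each zero and pole, and the amortized cost equals this maximum. We extend the characterization to approximate activations. We also find, up to a constant factor, the cost of suppressing the deformation of weights that the neuron causes on superposed inputs.

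---

Measurement and feedback allow a quantum circuit to apply a nonlinear function to an angle that it does not know. The basic example is the gearbox circuit of Wiebe and Kliuchnikov [2]. It is a repeat-until-success (RUS) circuit [3] that converts two uses of a rotation with angle $\varphi$ into a rotation with angle $q(\varphi)=\arctan(\tan^2\varphi)$. Wiebe and Roetteler developed an arithmetic of angles from such circuits [4]. Cao, Guerreschi and Aspuru-Guzik took the $k$-fold iterate

$$q_d(\varphi)=\arctan(\tan^d\varphi),\qquad d=2^k,$$

as the activation function of a quantum neuron [1]. An RUS neuron has since been run on superconducting hardware [5].

The runtime bound in [1] is $O(14^k)$ for superposed inputs and $O(4^k)$ for a definite angle. At the threshold $\varphi=\pi/4$ the nested circuit makes exactly $4^k=d^2$ calls on average. The slope of $q_d$ there is $d$, so the Heisenberg limit leaves room for a quadratic improvement. To our knowledge, the exact cost was previously known only to lie between the orders $d$ and $d^2$.

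Several later developments bear on this gap. Quantum signal processing [6, 7, 8] gives fixed-length approximations, which for $q_d$ use $O(d\log(1/\epsilon))$ calls. Fixed-point amplitude amplification reduces the failure probability of a given RUS circuit to $\eta$, at a multiplicative cost of order $\log(1/\eta)$ [9]. For quantum-to-quantum Bernoulli factories, the exactly realizable maps are the rational ones [10], and the degree gives the least number of input copies in one trial [11]. Gavreev, Fedorov and Kiktenko characterize the rational acceptance probabilities of finite-memory RUS protocols [12]. They point out that a polynomial multiplier trades the length of a trial against the number of trials. Building on transducers [13], Low bounds the length of approximate circuits for an analytic transfer function in terms of its group delay [14]. These results do not determine the least expected number of calls needed for an exact nonlinear rotation.

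Here we determine that number. The main new ingredient is a lower bound. Evaluate the probability generating function of the runtime at the unknown phase itself. The result is a bounded analytic function that must vanish at every zero and every pole of the activation, and whose boundary derivative is bounded by the expected runtime. Each zero and pole therefore has a price, and the prices add. We match this bound by constructing a nearly optimal multiplier.

## Cost of the quantum neuron

The input is the gate $U_\varphi=R_y(2\varphi)=e^{-i\varphi Y}$. A *protocol* interleaves calls to $U_\varphi$ or $U_\varphi^{-1}$, possibly controlled, with gates and measurements that do not depend on $\varphi$. The next operation and the decision to halt may depend on the record of measurement outcomes. We write $T$ for the number of calls, with $T=\infty$ if the protocol does not halt.

An *activation* is a continuous function $f:\mathbb R\to\mathbb R$ with $f(\varphi+\pi)-f(\varphi)\in\pi\mathbb Z$. For any integer $d\ge1$, we extend $q_d$ to an activation by $q_d(\varphi)=\arg(\cos^d\varphi+i\sin^d\varphi)$. The desired output is

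$$|f\rangle=R_y(2f(\varphi))|0\rangle .$$

A protocol has *error at most $\epsilon$* at $\varphi$ if it halts with probability one and its output qubit $\rho(\varphi)$, averaged over records, satisfies $\langle f|\rho(\varphi)|f\rangle\ge1-\epsilon^2$. An error of $\epsilon$ in the output angle meets this condition. The protocol is *exact* if $\epsilon=0$. Define

$$\mathsf C_\epsilon(f)=\inf\ \sup_\varphi\ \mathbb E_\varphi T,$$

where the infimum is over protocols with error at most $\epsilon$ at every angle. All implied constants below are absolute, and $\ln(1/0)=\infty$.

**Theorem 1.** *For every integer $d\ge1$ and every $0\le\epsilon\le1/e$,*

$$\mathsf C_\epsilon(q_d)=\frac2\pi\,d\,\ln\min\{d,\ln(1/\epsilon)\}+O(d). \tag{1}$$

*The upper bound uses one ancilla qubit and only uncontrolled calls to $U_\varphi$. The lower bound holds for $\mathbb E_{\pi/4}T$, even if the error is bounded only for $\varphi\in[0,\pi/2]$.*

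The proof is in Appendices D–F. In particular, the optimal cost of $k$ exact iterations is

$$\frac{2\ln2}{\pi}\,k\,2^k+O(2^k).$$

This shows how far Theorem 1 of [1] can be improved by a circuit that, like the original one, is exact on a continuum of angles. There the neuron has $n$ inputs and bounded weights of resolution $\delta$, so its angles stay at distance $\Delta=\Theta(\delta/n)$ or more from the threshold. The task is to prepare $|q_d\rangle$ with $d$ large enough that $q_d$ is within $\epsilon_0$ of a step function on those angles. The runtime given is $O((n/\delta)^{2.075}\epsilon_0^{-3.15})$.

The condition on $d$ is $\tan^d(\pi/4-\Delta)\le\tan\epsilon_0$. For small $\Delta$ and $\epsilon_0$, the optimal cost at the worst angle is thus

$$\Theta(d\log d),\qquad d=\Theta\!\left(\frac n\delta\log\frac1{\epsilon_0}\right).$$

A logarithm remains if the cost is measured only away from the threshold. At distance $\Delta\ge1/d$ from it, every exact protocol makes at least $\frac{d}{2\pi}\ln\frac1{6\Delta}$ calls on average (Appendix D).

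## General activation functions

The logarithm in (1) is an instance of a general law. Put

$$z=e^{2i(\varphi-\pi/4)},\qquad F(z)=e^{2if(\varphi)},$$

and call $f$ *rational* if $F$ is a rational function. Since $|F|=1$ on the unit circle, we can then write

$$F=c\prod_{j=1}^D b_{a_j}^{\,s_j},\qquad b_a(z)=\frac{z-a}{1-\bar az}. \tag{2}$$

Here $|c|=1$, the $a_j$ are the zeros ($s_j=1$) and poles ($s_j=-1$) of $F$ in the open unit disk, and no factors cancel. Define

$$\Lambda_f(\varphi)=\sum_{j=1}^D\frac{1-|a_j|^2}{|z-a_j|^2},\qquad \Lambda_f=\max_\varphi\Lambda_f(\varphi),\qquad \sigma_f=\max_j\frac1{1-|a_j|}. \tag{3}$$

For nonconstant $f$ we have $1\le\sigma_f\le\Lambda_f$. For constant $f$ we have $\Lambda_f=0$.

**Theorem 2.** *An activation has a protocol that is exact at all angles if and only if it is rational. Let $f$ be rational and nonconstant.*

*(a) Every protocol that is exact on some interval of angles satisfies $\mathbb E_\varphi T\ge\Lambda_f(\varphi)$ at every $\varphi$.*

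*(b) There is an RUS circuit with one ancilla qubit that applies $R_y(2f(\varphi))$ exactly to an arbitrary qubit, up to a global phase. A failed trial leaves the qubit unchanged. At every angle, the expected number of calls is at most*

$$\Lambda_f+O\!\left(\sqrt{\Lambda_f\,\sigma_f\,\ln(2\Lambda_f/\sigma_f)}\right). \tag{4}$$

*Consequently $\mathsf C_0(f)=\Theta(\Lambda_f)$, and $\mathsf C_0(mf)/m\to\Lambda_f$ as the integer $m$ tends to infinity.*

The proof is in Appendices A–C. The rationality criterion is the counterpart of the one in [10]; the quantitative statements are the new part.

Differentiating (2) gives

$$f'(\varphi)=\sum_j s_j\,\frac{1-|a_j|^2}{|z-a_j|^2}.$$

Zeros and poles thus cancel in the Heisenberg limit, but they add in the true cost. For the neuron they alternate along a line. At the threshold the $j$-th kernel is about $4d/((2j-1)\pi)$, so the slope $d$ comes from an alternating harmonic series. The cost comes from the same series with its signs removed. Sums of the form (3) are familiar as group delays of all-pass filters, and from Bernstein inequalities for rational functions [15].

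An approximate protocol may output a mixed state that depends on its record. The next theorem shows that this freedom is worth only constant factors. For any activation $f$, let $\Lambda_f^{(\epsilon)}$ be the infimum of $\Lambda_g$ over rational activations $g$ with $\sup|g-f|\le\epsilon$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for every activation $f$ and every $0<\epsilon\le1/100$,*

$$c_1\,\Lambda_f^{(3\epsilon)}\le\mathsf C_\epsilon(f)\le c_2\,\Lambda_f^{(\epsilon)} .$$

The proof is in Appendix G.

## Inputs in superposition

In a network, the input gate is $\sum_i|i\rangle\langle i|\otimes U_{\varphi_i}$ and the control register is in superposition. The distribution of the record is then a mixture of its distributions at the angles $\varphi_i$. All of our upper bounds on expected cost therefore continue to hold.

Conditioning on the record, however, multiplies the weight of $|i\rangle$ by a factor proportional to the probability of that record at $\varphi_i$. This is the deformation observed in [1] and studied in [9]. We say that a protocol has *distortion at most $\eta$* if its record distributions at any two angles are within total variation distance $\eta$. This notion concerns the weights of the branches and does not constrain their relative phases.

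**Theorem 4.** *Let $d\ge5$, and let $\epsilon,\eta\ge0$ satisfy $0<\epsilon+\eta\le10^{-5}$. Among protocols for $q_d$ with error at most $\epsilon$ at all angles and distortion at most $\eta$, the optimal value of $\sup_\varphi\mathbb E_\varphi T$ is*

$$\Theta\!\left(d\,\ln\min\{d,\ln(1/\epsilon)\}+d\,\ln\frac1{\epsilon+\eta}\right).$$

The proof is in Appendix H. An exact neuron with distortion $\eta$ costs $\Theta(d\log d+d\log(1/\eta))$. The price of suppressing distortion is thus additive, in contrast with the multiplicative price of amplitude amplification.

The lower bound uses only the distribution of $T$. With $\eta=0$ it recovers the bound $\Omega(d\log(1/\epsilon))$ for circuits of fixed length. A random stopping time therefore improves the dependence on precision exponentially, from $\log(1/\epsilon)$ to at most $\log\log(1/\epsilon)$.

## Discussion

Three points delimit these results.

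1. ***Access to the input.*** The lower bounds concern black-box rotations and a continuum of angles. They do not apply to circuits that do arithmetic on known weights, or that need to work on only finitely many angles. They also concern the specified activation. If any approximate step function with margin $\Delta$ will do, then $O(\Delta^{-1}\log(1/\epsilon))$ calls suffice by standard methods [7].

2. ***Other gates.*** Our circuits use one arbitrary two-qubit gate per call, plus one per trial. The gearbox needs only Clifford gates besides its calls. We do not know the optimal exact cost under that restriction.

3. ***Cost at individual angles.*** Theorem 2(a) holds at each angle, but our upper bounds match it only at the worst one. It remains open which functions $\varphi\mapsto\mathbb E_\varphi T$ can be attained.

In summary, the black-box cost of an exact activation is governed by its zeros and poles. For the quantum neuron, the $4^k$ calls and $k$ ancillas of the nested circuit can be reduced to $(\frac{2\ln2}{\pi}+o(1))k2^k$ calls and one ancilla. The leading term cannot be reduced further.

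## References

[1] Y. Cao, G. G. Guerreschi and A. Aspuru-Guzik, Quantum Neuron: an elementary building block for machine learning on quantum computers, arXiv:1711.11240.

[2] N. Wiebe and V. Kliuchnikov, Floating point representations in quantum circuit synthesis, New J. Phys. 15, 093041 (2013).

[3] A. Paetznick and K. M. Svore, Repeat-Until-Success: non-deterministic decomposition of single-qubit unitaries, arXiv:1311.1074.

[4] N. Wiebe and M. Roetteler, Quantum arithmetic and numerical analysis using Repeat-Until-Success circuits, arXiv:1406.2040.

[5] M. S. Moreira et al., Realization of a quantum neural network using repeat-until-success circuits in a superconducting quantum processor, arXiv:2212.10742.

[6] G. H. Low, T. J. Yoder and I. L. Chuang, Methodology of resonant equiangular composite quantum gates, Phys. Rev. X 6, 041067 (2016).

[7] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC 2019.

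[8] D. Motlagh and N. Wiebe, Generalized quantum signal processing, PRX Quantum 5, 020368 (2024).

[9] G. G. Guerreschi, Repeat-Until-Success circuits with fixed-point oblivious amplitude amplification, arXiv:1808.02900.

[10] J. Jiang, J. Zhang and X. Sun, Quantum-to-quantum Bernoulli factory, arXiv:1712.09817.

[11] F. Hoch, T. Giordani, G. Carvacho, N. Spagnolo and F. Sciarrino, Complexity and multi-functional variants of the quantum-to-quantum Bernoulli factories, arXiv:2512.10810.

[12] M. A. Gavreev, A. K. Fedorov and E. O. Kiktenko, Rational quantum spectral filtering by repeat-until-success protocol, arXiv:2611.13154.

[13] A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, Quantum 8, 1444 (2024).

[14] G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.

[15] P. Borwein and T. Erdélyi, Sharp extensions of Bernstein's inequality to rational spaces, Mathematika 43 (1996).

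[16] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48 (2001).

[17] N. S. Mande and R. de Wolf, Tight bounds for quantum phase estimation and related problems, arXiv:2305.04908.

[18] J. H. Shapiro, *Composition Operators and Classical Function Theory*, Springer (1993), Chapter 4.

# SUPPLEMENTARY INFORMATION

## A. Generating function of the runtime

Let $\rho_t(\varphi)$ be the unnormalized output state on the event $T=t$, and let $p_t=\operatorname{tr}\rho_t$. Each call raises the trigonometric degree of an amplitude by at most one, as in the polynomial method [16, 17]. The entries of $\rho_t$ are therefore trigonometric polynomials in $\varphi$ of degree at most $2t$. We extend them to complex $\varphi$.

Fix a real angle $\varphi_0$ and put $w=e^{i(\varphi-\varphi_0)}$. The entries of $w^{2t}\rho_t$ are polynomials in $w$. For $\operatorname{Im}\varphi\ge0$ define

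$$G_N(\varphi)=\sum_{t<N}w^{2t}p_t(\varphi),\qquad G=\lim_{N\to\infty}G_N .$$

The function $\sum_{t<N}|w^{2t}p_t|$ is subharmonic in $w$ and is at most $1$ on the unit circle. The series thus converges absolutely, and $|G_N|\le1$. By Vitali's theorem, $G$ is analytic for $\operatorname{Im}\varphi>0$, with $|G|\le1$.

**Lemma 1.** *If the protocol halts with probability one on some interval of angles, then for every $y>0$,*

$$\frac{1-|G(\varphi_0+iy)|}{1+|G(\varphi_0+iy)|}\le y\,\mathbb E_{\varphi_0}T. \tag{5}$$

*Proof.* Let $S_N=1-\sum_{t<N}p_t=\Pr_\varphi[T\ge N]$, and consider the polynomial $h=G_N+w^{2N}S_N$ in $w$. On the unit circle it is an average of numbers of modulus one. Hence $|h|\le1$ on the disk, and $h(1)=1$. The probabilities sum identically to one, so their derivatives cancel and

$$h'(1)=2\,\mathbb E_{\varphi_0}\min\{T,N\}.$$

For a polynomial with $|h|\le1$ on the disk and $h(1)=1$, Julia's lemma [18] states that

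$$|1-h(w)|^2\le h'(1)\,\frac{|1-w|^2}{1-|w|^2}\,\bigl(1-|h(w)|^2\bigr),\qquad |w|<1 .$$

At $w=e^{-y}$ this gives

$$\frac{1-|h|}{1+|h|}\le h'(1)\tanh\frac y2\le y\,\mathbb E_{\varphi_0}T .$$

It remains to show that $w^{2N}S_N\to0$ inside the disk. Its log-modulus is at most the Poisson integral of $\ln S_N$. The integrand is nonpositive everywhere and decreases to $-\infty$ on an arc, so the integral tends to $-\infty$. ∎

We also need a consequence of the error condition. Suppose the error at a real angle is at most $\epsilon$, and let $e_t$ be the infidelity of $\rho_t/p_t$ with $|f\rangle$. Then $\sum_tp_te_t\le\epsilon^2$. The Fuchs–van de Graaf and Cauchy–Schwarz inequalities give

$$\sum_t\bigl\|\rho_t-p_t|f\rangle\langle f|\bigr\|_1\le2\sum_tp_t\sqrt{e_t}\le2\epsilon . \tag{6}$$

## B. Lower bound for exact activations

Suppose the protocol is exact on an interval. By (6), $\rho_t=p_t|f\rangle\langle f|$ there. Since $\langle f|Z|f\rangle=\cos2f$ and $\langle f|X|f\rangle=\sin2f$,

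$$\operatorname{tr}\bigl((Z\pm iX)\rho_t\bigr)=F^{\pm1}p_t . \tag{7}$$

If the protocol is exact at all angles, choose $t$ with $p_t\not\equiv0$. Then (7) shows that $F$ is rational in $w$. It is even in $w$, so it is rational in $z$. This proves that rationality is necessary.

Now let $f$ be rational, and put

$$B=\prod_jb_{a_j}.$$

Write $z=z_0w^2$, where $z_0$ corresponds to $\varphi_0$. Equation (7) holds on an arc, so it is an identity between rational functions of $w$. It shows that $w^{2t}p_t$ remains a polynomial after multiplication by $F$ or by $1/F$. Hence $w^{2t}p_t$ vanishes, with the appropriate multiplicity, at every zero and pole of $F(z_0w^2)$ in $|w|<1$.

It follows that $G_N/B(z_0w^2)$ is analytic on the closed disk. Its modulus is at most $1$ on the circle, so $|G|\le|B|$ inside. On the unit circle $zB'/B=\Lambda_f(\varphi)$, and therefore

$$|G(\varphi_0+iy)|\le|B(z_0e^{-2y})|=1-2y\Lambda_f(\varphi_0)+O_f(y^2).$$

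Substitute this in (5), divide by $y$, and let $y\to0$. We obtain $\mathbb E_{\varphi_0}T\ge\Lambda_f(\varphi_0)$, which is Theorem 2(a). ∎

## C. Construction of the RUS circuits

Let $|\pm i\rangle$ be the eigenvectors of $Y$. In this basis, up to global phases, $U_\varphi$ is $\operatorname{diag}(1,iz)$ and $R_y(2f)$ is $\operatorname{diag}(1,F)$.

The following lemma is a direct application of generalized quantum signal processing [8].

**Lemma 2.** *Let $P_+,P_-$ be polynomials of degree at most $N$ with $|P_\pm|\le1$ on the unit circle. There is a two-qubit circuit with $N$ uncontrolled calls that acts, up to a phase independent of the sign, as*

$$|0\rangle|\pm i\rangle\mapsto\bigl(P_\pm(z)|0\rangle+P^\perp_\pm(z)|1\rangle\bigr)|\pm i\rangle .$$

*If $P_-=FP_+$, it can be chosen to be an RUS circuit for $R_y(2f)$ that succeeds with probability $|P_+(z)|^2$ and acts as the identity on failure.*

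*Proof.* The Fejér–Riesz theorem gives polynomials $P^\perp_\pm$ of degree at most $N$ with $|P_\pm|^2+|P_\pm^\perp|^2=1$ on the circle. For each sign there are one-qubit unitaries with

$$V_N\operatorname{diag}(1,z)V_{N-1}\cdots\operatorname{diag}(1,z)V_0|0\rangle=P|0\rangle+P^\perp|1\rangle .$$

Indeed, for $N\ge1$ the normalization makes the vector coefficients of $z^0$ and $z^N$ orthogonal. Rotate them onto $|0\rangle$ and $|1\rangle$ respectively, divide the second component by $z$, and use induction.

Apply these unitaries to the ancilla, choosing between the two signs by a control on the $Y$ eigenvalue of the data qubit. The calls act only on the ancilla.

If $P_-=FP_+$, choose $P_-^\perp=P_+^\perp$ and measure the ancilla. Outcome $0$ applies $\operatorname{diag}(1,F)$ and outcome $1$ applies the identity. ∎

Fix a nonconstant rational $f$. Write $\Lambda=\Lambda_f$, $\sigma=\sigma_f$ and $Q=\prod_j(z-a_j)$. If $P$ is a polynomial divisible by $Q$, then

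$$P_+=P\Big/\prod_{s_j=1}b_{a_j},\qquad P_-=cP\Big/\prod_{s_j=-1}b_{a_j} \tag{8}$$

are polynomials of degree at most $\deg P$. They satisfy $P_-=FP_+$, and $|P_\pm|=|P|$ on the circle. We therefore need a multiple of $Q$ with low degree and modulus close to one.

**Lemma 3.** *Let $R>1$ satisfy $R\max_j|a_j|<1$. Let $M,L\ge1$ be integers, and put*

$$N=M+L,\qquad \kappa=R^{-M}\max_{|z|=R}|B(z)|,\qquad \tau=\kappa\sqrt{N/L}.$$

*If $\tau<1/4$, there is a multiple $P$ of $Q$, of degree less than $N$, with $1-4\tau\le|P|^2\le1$ on the unit circle.*

*Proof.* Work in the Hardy space $H^2$ of power series with square-summable coefficients. The orthogonal complement of the functions divisible by $Q$ is

$$\mathcal K=\Bigl\{u\Big/\prod_j(1-\bar a_jz)\ :\ u\text{ a polynomial},\ \deg u<D\Bigr\}.$$

Take $v=\sum_nv_nz^n\in\mathcal K$. The function $v/B=u/Q$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=R$ is thus at most its mean square on $|z|=1$, which is $\|v\|^2$. Hence

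$$\sum_n|v_n|^2R^{2n}\le\|v\|^2\max_{|z|=R}|B|^2,$$

and so

$$\sum_{n\ge M}|v_n|^2\le\kappa^2\|v\|^2 . \tag{9}$$

Let $\mathcal W$ be the space of truncations of elements of $\mathcal K$ to degrees below $N$. A polynomial of degree less than $N$ is divisible by $Q$ exactly when it is orthogonal to $\mathcal W$.

Truncation deletes only coefficients of index at least $M$, so it cannot increase the fraction of the squared norm in those indices. Thus (9) also holds on $\mathcal W$. With $\mathcal E=\operatorname{span}\{z^M,\dots,z^{N-1}\}$, the orthogonal projections therefore satisfy $\|\Pi_{\mathcal E}\Pi_{\mathcal W}\|\le\kappa$.

For $M\le n<N$ let $P_n=z^n-\Pi_{\mathcal W}z^n$, which is a multiple of $Q$. Evaluation at a point $\zeta$ of the circle is the inner product with $e_\zeta=\sum_{n<N}\bar\zeta^nz^n$. Consequently

$$\sum_{n=M}^{N-1}\bigl|(\Pi_{\mathcal W}z^n)(\zeta)\bigr|^2=\|\Pi_{\mathcal E}\Pi_{\mathcal W}e_\zeta\|^2\le\kappa^2N=\tau^2L .$$

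By the triangle inequality, $\bigl(\sum_n|P_n(\zeta)|^2/L\bigr)^{1/2}$ lies in $[1-\tau,1+\tau]$. Hence

$$p=\frac{\sum_n|P_n|^2}{L(1+\tau)^2}$$

takes values in $[1-4\tau,1]$ on the circle. The function $p/|Q|^2$ is a nonnegative trigonometric polynomial in $\arg z$ of degree less than $N-D$. By Fejér–Riesz it equals $|h|^2$ for a polynomial $h$ of degree less than $N-D$. Take $P=hQ$. ∎

We next bound the growth of $B$ outside the circle. Growth estimates play a similar role for the approximate circuits of [14].

Let $0<x\le1/4$ and $R=1+x/\sigma$, so that $R\max_j|a_j|<1$. For $1\le r\le R$ and $|\zeta|=1$,

$$|\zeta-a_jr^{\pm1}|\ge|\zeta-a_j|-x/\sigma\ge(1-x)|\zeta-a_j| .$$

At $z=r\zeta$ it follows that

$$\left|\frac{zB'(z)}{B(z)}\right|\le\sum_j\frac{1-|a_j|^2}{|\zeta-a_j/r|\,|\zeta-a_jr|}\le\frac{\Lambda}{(1-x)^2}\le(1+4x)\Lambda .$$

Integrating along rays gives $|B|\le R^{(1+4x)\Lambda}$ on $|z|=R$.

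Given $0<\eta\le1/2$, choose

$$\ell=2\ln\frac6\eta,\qquad x=\min\Bigl\{\frac14,\sqrt{\frac{\sigma\ell}\Lambda}\Bigr\},\qquad M=\Bigl\lceil(1+4x)\Lambda+\frac{2\sigma\ell}x\Bigr\rceil,\qquad L=\lceil Me^{-\ell}\rceil .$$

Since $\ln R\ge x/(2\sigma)$, we have $\kappa\le e^{-\ell}$. Also $N/L\le2e^\ell$, so $4\tau\le4\sqrt2\,e^{-\ell/2}\le\eta$.

Lemmas 2 and 3, together with (8), now give an exact RUS circuit with failure probability at most $\eta$. Each trial makes at most $N-1\le(1+\eta^2)M$ calls. Dividing by $1-\eta$, we get

$$\mathbb E_\varphi T\le\Lambda+O\!\left(\eta\Lambda+\sqrt{\Lambda\sigma\ln(1/\eta)}+\sigma\ln(1/\eta)\right). \tag{10}$$

Take $\eta=\sigma/(2\Lambda)$. Since $\sigma\ln(2\Lambda/\sigma)\le2\Lambda$, this gives (4) and shows that (4) is $O(\Lambda)$. Finally, $\Lambda_{mf}=m\Lambda_f$ and $\sigma_{mf}=\sigma_f$, so $\mathsf C_0(mf)/m\to\Lambda_f$. This completes the proof of Theorem 2. ∎

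## D. Zeros and poles of the nonlinear map $q_d$

For $f=q_d$,

$$F=\frac{1+i\tan^d\varphi}{1-i\tan^d\varphi}.$$

The Möbius map $z\mapsto\tan\varphi$ sends the unit disk onto the upper half-plane. It sends $\tan(\pi/4-\alpha/2)$ to $e^{i\alpha}$ for $0<\alpha<\pi$. The data in (2) are therefore

$$\alpha_j=\frac{(2j-1)\pi}{2d},\qquad a_j=\tan\Bigl(\frac\pi4-\frac{\alpha_j}2\Bigr),\qquad s_j=(-1)^{j-1},\qquad 1\le j\le d .$$

The $a_j$ are real and decreasing. The $j$-th term of (3) equals $\sin\alpha_j/(1-\cos\alpha_j\sin2\varphi)$, which is $\cot(\alpha_j/2)$ at the threshold.

Suppose a set $J$ of indices is invariant under $j\mapsto d+1-j$. Pairing terms shows that its contribution to (3) is

$$\sum_{j\in J}\frac{\sin\alpha_j}{1-\cos^2\alpha_j\sin^22\varphi}\ \le\ \sum_{j\in J}\frac1{\sin\alpha_j}=\sum_{j\in J}\cot\frac{\alpha_j}2, \tag{11}$$

with equality at $\varphi=\pi/4$. Since $|\cot x-1/x|\le1$ on $(0,\pi/2]$,

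$$\Gamma_m:=\sum_{j=1}^m\cot\frac{\alpha_j}2=\frac2\pi\,d\ln m+O(d),\qquad1\le m\le d. \tag{12}$$

In particular $\Lambda_{q_d}=\Lambda_{q_d}(\pi/4)=\Gamma_d$. Theorem 2(a) now gives the lower bound in Theorem 1 for $\epsilon=0$.

Put $j'=\min\{j,d+1-j\}$. From $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sin\alpha_j=(1-a_j^2)/(1+a_j^2)$, we obtain

$$\sin\alpha_j\ge\frac{j'}d,\qquad1-|a_j|\ge\frac{j'}{2d}. \tag{13}$$

Finally, let $\varphi=\pi/4\pm\Delta$ with $1/d\le\Delta<1/6$. The denominators on the left of (11) are at most $\sin^2\alpha_j+4\Delta^2$. By (13), each term with $2d\Delta\le j\le d/2$ is then at least $1/(2\sin\alpha_j)\ge d/(2\pi j)$. Summing gives $\Lambda_{q_d}(\varphi)\ge\frac d{2\pi}\ln\frac1{6\Delta}$, as claimed in the main text.

## E. Upper bound for the quantum neuron

**Exact case.** Divide the indices into the groups $J_l=\{j:2^l\le j'<2^{l+1}\}$. The factors of (2) in a nonempty group define a rational activation $f_l$. By (11) and (13),

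$$\Lambda_{f_l}=\sum_{j\in J_l}\cot\frac{\alpha_j}2\le2d,\qquad\sigma_{f_l}\le2d\,2^{-l}.$$

Because $\ln u\le\sqrt u$, the error term in (4) is $O(\Lambda^{3/4}\sigma^{1/4})$. The rotation for $f_l$ can thus be applied exactly at expected cost

$$\Lambda_{f_l}+O(d\,2^{-l/4}). \tag{14}$$

Apply these rotations one after another, reusing the ancilla, and include the fixed rotation that accounts for $c$. The angles add up to $q_d$ modulo $\pi$. The total expected cost is at most $\Gamma_d+O(d)$.

**Approximate case.** We keep the factors whose $a_j$ are closest to the unit circle and approximate the others all at once.

**Lemma 4.** *Let $1\le m\le d/2$ and $0<\epsilon\le1/e$, and put $\tilde F=\prod_{j'\ge m}b_{a_j}^{s_j}$. A circuit with one ancilla, no measurements and $O((d/m)\ln(1/\epsilon))$ calls applies $\operatorname{diag}(1,\tilde F)$ to any pure state with fidelity at least $1-\epsilon^2$.*

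*Proof.* Put $a=1-m/(2d)$ and $r=(1+a)/2$. By (13), every factor of $\tilde F$ has $|a_j|\le a$. On $|z|=r$ it therefore satisfies

$$1\ge|b_{a_j}(z)|\ge\frac{r-a}{1-ar}=\frac1{2+a}\ge\frac13 .$$

For real $t\in(-1,1)$,

$$1-|b_t(z)|^2=\frac{(1-t^2)(1-|z|^2)}{|1-tz|^2}.$$

The superlevel sets of this function of $t$ are defined by concave quadratic inequalities, so they are intervals. Thus the sequence $-\ln|b_{a_j}(z)|$ first increases and then decreases, and it lies in $[0,\ln3]$. The alternating sum over each monotone part has modulus at most $\ln3$. Hence $1/9\le|\tilde F|\le9$ on $|z|=r$. By reflection in the unit circle, the same holds on $|z|=1/r$.

For an integer $n\ge1$, split the Laurent series of $\tilde F$ in this annulus as $\sum_{l\in\mathbb Z}h_l$. Here $h_l$ is obtained by multiplying the coefficient of $z^t$ by $\max\{0,1-|t-ln|/n\}$. This operation is convolution with a modulated Fejér kernel, so $|h_l|\le9$ on both boundary circles.

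For $l\ge2$, the polynomial $h_l$ is divisible by $z^{(l-1)n}$. The maximum principle gives $|h_l|\le9r^{(l-1)n}$ on the unit circle, and the same argument applies to $h_{-l}$. So $h=h_{-1}+h_0+h_1$ satisfies

$$|h-\tilde F|\le\mu:=\frac{18r^n}{1-r^n}$$

there. With $n=\lceil(4d/m)\ln(80/\epsilon^2)\rceil$ we have $\mu\le\epsilon^2/4$.

Apply Lemma 2 to $P_+=z^{2n}$ and $P_-=z^{2n}h/(1+\mu)$, which have degree at most $4n$. The overlap of the resulting state with the ideal state, with the ancilla in $|0\rangle$, has modulus at least $(1-\mu)/(1+\mu)$. After the ancilla is discarded, the fidelity is at least $1-4\mu\ge1-\epsilon^2$. ∎

Let $m$ be the power of two with $\ln(1/\epsilon)\le m<2\ln(1/\epsilon)$. If $m>d/2$, the exact construction already meets (1).

Otherwise, apply the groups with $2^l<m$ exactly, and then apply Lemma 4. By (14), the first stage costs at most $\Gamma_m+O(d)$, since each index $j>d/2$ contributes at most $1$ to the sum of cotangents. The second stage costs $O(d)$. By (12), the total is at most $\frac2\pi d\ln\ln(1/\epsilon)+O(d)$. ∎

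## F. Lower bound for the approximate quantum neuron

Suppose the error is at most $\epsilon$ on $[0,\pi/2]$, and take $\varphi_0=\pi/4$ in Appendix A. We first show that $G$ nearly vanishes at the zeros and poles closest to the threshold. We then perturb $G$ so that it vanishes there exactly.

Both steps use the following estimate. For $1\le j\le M$,

$$\prod_{\substack{1\le l\le M\\ l\ne j}}\frac{|j-l|}{j+l-1}=\frac{2j-1}j\cdot\frac{j!\,(j-1)!\,(M-j)!}{(M+j-1)!}\ge3^{1-M-j}. \tag{15}$$

The inequality holds because a trinomial coefficient of order $M+j-1$ is at most $3^{M+j-1}$.

**Step 1: approximate zeros.** Let $m$ be an integer with $1\le m\le d/5$. Substitute $\varphi=\arctan e^{u/d}$ on the strip $0\le\operatorname{Im}u\le2\pi m$. Since $2\pi m<\pi d/2$, this map is analytic and takes the strip into $\operatorname{Im}\varphi\ge0$. It takes the real line onto $(0,\pi/2)$, where

$$\sin2q_d(\varphi)=\frac1{\cosh u}.$$

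The zeros of $\cosh u$ in the strip are $u_j=i\pi(j-\frac12)$ for $1\le j\le2m$. They correspond to the angles

$$\varphi_j=\frac\pi4+iy_j,\qquad e^{-2y_j}=a_j,\qquad\coth y_j=\cot\frac{\alpha_j}2 .$$

Let $H_N=\sum_{t<N}w^{2t}\operatorname{tr}(X\rho_t)$. Like $G_N$, it is bounded by $1$ for $\operatorname{Im}\varphi\ge0$. Define

$$\Phi(u)=\beta(u)\Bigl(H_N-\frac{G_N}{\cosh u}\Bigr),\qquad\beta(u)=\prod_{l=1}^{2m}\frac{u-u_l}{u+u_l}.$$

The function $\Phi$ is bounded and analytic on the strip. By (6), $|\Phi|\le2\epsilon$ on the lower edge. On the upper edge $|\cosh u|\ge1$, so $|\Phi|\le2$. Hadamard's three-lines theorem gives $|\Phi(u_j)|\le2\sqrt\epsilon$ for $j\le m$.

Since $|\sinh u_j|=1$, we have $|\Phi(u_j)|=|\beta'(u_j)|\,|G_N(\varphi_j)|$. By (15) with $M=2m$,

$$|\beta'(u_j)|\ge\frac{3^{1-3m}}{2\pi m}.$$

Letting $N\to\infty$, we conclude that

$$|G(\varphi_j)|\le5m\,27^m\sqrt\epsilon,\qquad1\le j\le m. \tag{16}$$

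**Step 2: exact zeros.** Now choose

$$m=\Bigl\lfloor\min\Bigl\{\frac d5,\frac{\ln(1/\epsilon)}{18}\Bigr\}\Bigr\rfloor .$$

If $m<2$, the main term of (1) is $O(d)$ and there is nothing to prove. Otherwise define

$$I(z)=\sum_{j=1}^mG(\varphi_j)\prod_{\substack{1\le l\le m\\ l\ne j}}\frac{b_{a_l}(z)}{b_{a_l}(a_j)},$$

so that $I(a_j)=G(\varphi_j)$. Because $\sin x/x$ decreases on $(0,\pi)$,

$$|b_{a_l}(a_j)|=\frac{|\sin((\alpha_j-\alpha_l)/2)|}{\sin((\alpha_j+\alpha_l)/2)}\ge\frac{|j-l|}{j+l-1}.$$

By (15) with $M=m$ and by (16), on the unit disk

$$|I|\le2m^2\,243^m\sqrt\epsilon\le e^{7m}\sqrt\epsilon\le\lambda^2,\qquad\lambda:=e^{-m}.$$

As a function of $\varphi$ in the upper half-plane, $G-I$ is bounded by $1+\lambda^2$ and vanishes at $\varphi_1,\dots,\varphi_m$. By the Schwarz lemma, division by the factors $(\varphi-\varphi_j)/(\varphi-\bar\varphi_j)$ preserves this bound. Put $A=\sum_{j\le m}1/y_j$. For $0<y<y_1$ we obtain

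$$|G(\pi/4+iy)|\le(1+\lambda^2)\prod_{j=1}^m\frac{y_j-y}{y_j+y}+\lambda^2\le e^{-2Ay}+2\lambda^2 .$$

**Step 3: the runtime.** Take $y=\lambda/A$, which is less than $y_1$. The function $(1-x)/(1+x)$ is decreasing and $2$-Lipschitz on $x\ge0$. Lemma 1 therefore yields

$$\frac\lambda A\,\mathbb E_{\pi/4}T\ge\tanh\lambda-4\lambda^2\ge\lambda(1-5\lambda).$$

Since $1/y_j\ge\coth y_j-1$, we have $A\ge\Gamma_m-m$. By (12),

$$\mathbb E_{\pi/4}T\ge(\Gamma_m-m)(1-5e^{-m})\ge\frac2\pi\,d\ln m-O(d).$$

Finally, $m\ge\min\{d,\ln(1/\epsilon)\}/36$. This completes the proof of Theorem 1. ∎

## G. Approximate realization of general activations

The upper bound in Theorem 3 follows by applying Theorem 2(b) to a rational approximant $g$.

For the lower bound, take a protocol with error at most $\epsilon$ and expected cost at most $C$ at all angles. Put $N=\lfloor2C\rfloor$ and

$$A=\sum_{t\le N}p_t,\qquad V=\sum_{t\le N}\operatorname{tr}\bigl((Z+iX)\rho_t\bigr).$$

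These are trigonometric polynomials of degree at most $2N$. For qubit states, the trace norm of a difference is the distance between the Bloch vectors. Markov's inequality and (6) thus give

$$\tfrac12\le A\le1,\qquad|V|\le1,\qquad|V-e^{2if}A|\le2\epsilon .$$

Averaging over $\varphi$ and $\varphi+\pi$ preserves these inequalities. We may therefore assume that $A$ and $V$ have period $\pi$.

We can write $V=|V|e^{2i\tilde f}$, where $\tilde f$ is an activation with $|\tilde f-f|\le\frac12\arcsin(4\epsilon)\le3\epsilon$. If $N=0$, then $\tilde f$ is constant and $\Lambda_f^{(3\epsilon)}=0$.

Suppose $N\ge1$. Bernstein's inequality gives $|V'|\le2N$. Since $|V|\ge0.48$, the function $e^{i\tilde f}$ is $3N$-Lipschitz. By Jackson's theorem it is within $0.07$ of a trigonometric polynomial $h$ of degree $O(N)$. We may take $h$ to have the same sign as $e^{i\tilde f}$ under the shift $\varphi\mapsto\varphi+\pi$. Then $|h-e^{if}|\le0.1$.

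Set $\Psi=hA+\bar hV$. We have

$$\bigl|\Psi e^{-if}-2A\operatorname{Re}(he^{-if})\bigr|\le2.2\,\epsilon,\qquad0.9\le2A\operatorname{Re}(he^{-if})\le2.2 .$$

Thus $0.8\le|\Psi|\le3$, and a continuous branch $g$ of $\arg\Psi$ is an activation within $3\epsilon$ of $f$.

All frequencies of $\Psi$ have the same parity. If $n=O(N)$ is its degree, then

$$P_+=e^{in\varphi}\,\bar\Psi/3,\qquad P_-=e^{in\varphi}\,\Psi/3$$

are polynomials in $z$ of degree at most $n$, with $P_-=e^{2ig}P_+$. Lemma 2 gives an exact RUS circuit for $g$ with $n$ calls per trial and success probability at least $1/15$. By Theorem 2(a), $\Lambda_g\le15n=O(C)$. ∎

## H. Cost of suppressing distortion

**Lower bound.** Use the notation of Appendix F. Since $T$ is determined by the record, the polynomial

$$G_N-\sum_{t<N}w^{2t}p_t(\pi/4)$$

has modulus at most $2\eta$ on the unit circle, and hence in the disk. Evaluate it at $\varphi_1$, where $w^2=a_1$, and let $N\to\infty$. Jensen's inequality and (16) with $m=1$ give

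$$a_1^{\,\mathbb E_{\pi/4}T}\le\mathbb E_{\pi/4}\bigl[a_1^T\bigr]\le2\eta+135\sqrt\epsilon\le137\sqrt{\epsilon+\eta}.$$

We have $\ln(1/a_1)=\Theta(1/d)$ and $137\sqrt{10^{-5}}<1/2$. Therefore

$$\mathbb E_{\pi/4}T=\Omega\!\left(d\ln\frac1{\epsilon+\eta}\right).$$

This bound is at least of order $d$, so it absorbs the error term in Theorem 1. Together the two bounds give the lower bound in Theorem 4.

**Upper bound.** If $\eta<\epsilon$, use Lemma 4 with $m=1$ and the fixed rotation for $c$. This makes $O(d\ln(1/\epsilon))$ calls and produces no measurement record.

If $\eta\ge\epsilon$, follow Appendix E, but combine all the factors that are treated exactly into a single activation. By (11)–(13), it has

$$\Lambda\le\frac2\pi\,d\ln\min\{d,\ln(1/\epsilon)\}+O(d),\qquad\sigma\le2d .$$

By (10), it has an RUS circuit with failure probability at most $\eta$ and expected cost $O(\Lambda+d\ln(1/\eta))$. Any remaining factors cost $O(d)$ by Lemma 4 and require no measurement. At every angle, the record "success on the first trial" has probability at least $1-\eta$. The distortion is therefore at most $\eta$. ∎
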